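# Minimax Regret for Context-Dependent Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with $n$ users in which every item splits the users into its own clusters, separated by a gap $\gamma$. Our polynomial-time algorithm, CABLE, improves both terms of the regret bound of Gentile et al. (2017). When users arrive uniformly at random, the item sets may be arbitrary, and the regret after $T$ rounds is
$$\tilde O\Big(\min\Big\{\sqrt{ndT},\ \ \frac{nd}{\gamma}+\sqrt{cmdT},\ \ \frac{nd}{\gamma^2}+\sqrt{mdT}\Big\}\Big).$$
Here $d$ is the dimension, $c$ the number of items per round, and $m$ the number of clusters per item. This rate is optimal in all six parameters, up to logarithms, provided $m$ and $d$ are at least logarithmic in $n$, the gap is not too large, and $T\ge nd^2$. For arbitrary users, we also give an inefficient algorithm whose bound involves no measure of data hardness.

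## 1. Introduction

A news or advertising service sees each user too rarely to learn that user's tastes in isolation. It must pool feedback, and whom to pool with depends on the content: readers who agree about sport may disagree about politics. Gentile et al. (2017) modeled this by letting each item $x$ partition the users into $m(x)$ clusters, with $N_i(x)$ denoting the cluster of user $i$. Their main theorem, with the confidence radius of their Lemma 3, bounds the regret of the CAB algorithm by
$$\tilde O\Bigg(\sqrt d\,c\,n\,\mathrm{HD}+d\sqrt{\sum_{t=1}^T \frac{n}{|N_{i_t}(\bar x_t)|}}\Bigg).\tag{1}$$
Here $i_t$ is the user served, $\bar x_t$ the item recommended, and the *hardness* $\mathrm{HD}$ is the time until every user must have been observed in every direction. For random users and i.i.d. items $X$ satisfying $\mathbb E[XX^\top]\succeq\lambda I$ and a tail condition, (1) becomes
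$$\tilde O\Big(\frac{c\,n^2d^{3/2}}{\lambda^2\gamma^2}+d\sqrt{cT\,\mathbb E[m(X)]}\Big).\tag{2}$$
They asked for a lower bound characterizing the regret of the problem.

In this paper we introduce CABLE (Context-Aware Bandits with Linked Estimates). It reduces the first term of (1) to $\sqrt{nd\,\mathrm{HD}}$. In the second term it saves a factor $\sqrt d$ and caps each summand at $m(\bar x_t)$. With random users, neither $\mathrm{HD}$ nor $\lambda$ appears in its bound. Our lower bound shows that, with at most $m$ clusters per item, the factor $\sqrt c$ is necessary at intermediate horizons. Removing it requires recommending items already known to be bad, at a cost of order $nd/\gamma^2$.

### 1.1 Related Work

To our knowledge, (1) and (2) are the best previous bounds for this model. Earlier formulations are due to Li and Kar (2015) and, for a finite catalog, Li et al. (2016).

Other work assumes one partition for all items. Gentile et al. (2014) and Li et al. (2019) treat diverse i.i.d. items under a Euclidean gap, where Li et al. (2025) reach $\tilde O(nd/(\gamma^2\lambda)+d\sqrt{mT})$ by forced exploration. For finitely many arms and no gap, Lu and Zhang (2026) obtain the optimal rate, improving on Lee et al. (2023). These results do not cover our setting, where two clusters per item already allow $\min\{n,2^d\}$ distinct users.

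Several of our tools are borrowed. Elimination by levels comes from Auer (2002) and Chu et al. (2011), and regression on stacked user vectors from Cesa-Bianchi et al. (2013). The threshold $\gamma/4$ and the double counting in Lemmas 2 and 4(i) follow Gentile et al. (2017). Our probing combines forced exploration with a query rule like that of Cesa-Bianchi et al. (2009), and the dictionary in Lemma 3 resembles that of Engel et al. (2004). Informative but costly actions also drive the examples of Lattimore and Szepesvári (2017).

## 2. Notation and Preliminaries

Each user $i\in\{1,\dots,n\}$ has an unknown unit vector $u_i\in\mathbb R^d$. In round $t=1,\dots,T$, with $T\ge2$, the learner sees a user $i_t$ and a set $C_t$ of at most $c$ items from the unit ball. It recommends $\bar x_t\in C_t$ and observes $y_t\in[-1,1]$ with mean $u_{i_t}^\top\bar x_t$. Its regret is $r_t=u_{i_t}^\top(x_t^*-\bar x_t)$, where $x_t^*$ is a best item of $C_t$ for $i_t$.

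Let $N_i(x)=\{j:u_j^\top x=u_i^\top x\}$, and let $m(x)$ be the number of distinct such sets. We make the *$\gamma$-gap assumption* throughout: for every offered item $x$, the difference $|u_i^\top x-u_j^\top x|$ is either zero or at least $\gamma$. As for CAB, $\gamma\in(0,1]$ is known.

The data $\{i_t,C_t\}_{t=1}^T$ do not react to the learner. Given the data, the potential payoffs of different rounds are independent. Remark 1 relaxes both conditions. By *random users* we mean that $C_1,\dots,C_T$ are arbitrary and fixed, and the $i_t$ are i.i.d. uniform. The notation $\tilde O$ hides powers of $\log(ncdT/\delta)$, where $\delta\in(0,1)$ is a confidence parameter.

All estimates in CABLE have the following form. Given samples $(z_s,y_s)_{s\in\Psi}$, a weight $R\ge1$ and a subspace $L$, the *width* $w(z)$ is defined by
$$w(z)^2=\min_{a\in\mathbb R^\Psi,\ v\in L}\Big\{\|a\|^2+R\,\Big\|z-v-\sum_{s\in\Psi}a_sz_s\Big\|^2\Big\}.\tag{3}$$
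The *estimate* is $f(z)=\sum_sa_sy_s$, for the minimizing $a$. This is ridge regression modulo $L$. Indeed, if $\Pi$ projects onto $L^\perp$ and $M=I/R+\sum_s\Pi z_sz_s^\top\Pi$, then $w(z)^2=z^\top\Pi M^{-1}\Pi z$ and $a_s=z_s^\top\Pi M^{-1}\Pi z$. *Plain ridge regression* is the case $R=1$, $L=\{0\}$.

## 3. The Linked Bandit Algorithm

Stack the user vectors into $U\in\mathbb R^{nd}$, so that $u_i^\top x=U^\top(e_i\otimes x)$. Users $j$ and $k$ agree on $x$ exactly when $(e_j-e_k)\otimes x$ is orthogonal to $U$. CABLE collects such vectors in a subspace $L$ and estimates modulo $L$, thereby using every linear consequence of the agreements found so far. Its parameters are
$$S=\lceil\log_2T\rceil,\qquad \ell^*=\min\{\ell:2^{-\ell}<\gamma/4\},\qquad \alpha=1+\sqrt{2\ln(2ncT(S+1)/\delta)},$$
$$\beta=1+\sqrt{2\ln(n/\delta)+d\ln(1+T)},\qquad \eta=16\beta^2/\gamma^2,$$
$$\omega=\lceil8\ln(ndT/\delta)\rceil,\qquad \theta=\frac{\gamma^2}{64\,\omega n\alpha^2},\qquad Q=\frac{2d\ln(1+T)}{\theta}=\tilde O\Big(\frac{nd}{\gamma^2}\Big).$$

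**Item Recommendation.** The algorithm runs in up to three phases. Within a phase, level $\ell\le S$ owns a set of rounds $\Psi_\ell$. It applies (3) to $z_s=e_{i_s}\otimes\bar x_s$, $s\in\Psi_\ell$, with $R=n$. The levels $\ell\le\ell^*$ of Phase 1 are *private* and use the subspace $\{0\}$. All other levels use the current $L$. We write $f_\ell(j,x)=f(e_j\otimes x)$ and $\mathrm{CB}_\ell(j,x)=\alpha\,w(e_j\otimes x)$.

**User Links.** Agreements are found by comparing *rough estimates* of $u_j^\top x$ among the users who are *ready* for $x$.

- In Phase 1, the rough estimate is $f_{\ell^*}(j,x)$, and $j$ is ready if $\mathrm{CB}_{\ell^*}(j,x)<\gamma/4$. Nobody is ready if $\ell^*>S$.
- In Phase 2, it is plain ridge regression on the rounds of user $j$ in a set $P$ of *probes*. User $j$ is ready if $\alpha$ times the width is below $\gamma/4$.
- In Phase 3, it is plain ridge regression on all rounds of user $j$ before the phase. Everybody is ready.

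> **Algorithm 1: CABLE**
>
> Begin in Phase 1. Whenever a phase begins, set $P=\Psi_1=\dots=\Psi_S=\emptyset$, $L=\{0\}$ and $Z=0$. When several items qualify, take the first in $C_t$. In round $t$:
>
> 1. *Probe (Phase 2 only).* Let $V=I+\sum_{s\in P}\bar x_s\bar x_s^\top$. If some $x\in C_t$ has $x^\top V^{-1}x>\theta$, recommend it, add $t$ to $P$, and go to step 4.
> 2. *Link.* For each $x\in C_t$, take all pairs $j,k$ of ready users whose rough estimates differ by at most $\gamma/2$. Link them on $x$ by adding $(e_j-e_k)\otimes x$ to the subspace $L$.
> 3. *Eliminate.* Set $A=C_t$. For $\ell=1,\dots,S$:
>    - If some $x\in A$ has $\mathrm{CB}_\ell(i_t,x)>2^{-\ell}$, recommend it, set $\ell_t=\ell$, add $t$ to $\Psi_\ell$, and leave the loop.
>    - Otherwise, delete from $A$ every $x$ with $f_\ell(i_t,x)<\max_{x'\in A}f_\ell(i_t,x')-2\cdot2^{-\ell}$.
>
>    If nothing was recommended, recommend an item of $A$ and set $\ell_t=S+1$. In all cases add $2^{-\ell_t}$ to $Z$.
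> 4. *Switch (Phases 1 and 2).* If $\lambda_{\min}\big(I+\sum_{s\le t:\,i_s=j}\bar x_s\bar x_s^\top\big)>\eta$ for all $j$, begin Phase 3. Otherwise, if this is Phase 1 and $Z\ge Q$, begin Phase 2.

A round takes time polynomial in $n$, $d$, $c$ and $\log T$. Neither the number nor the sizes of the clusters are inputs.

## 4. Regret Analysis

We use the hardness of Gentile et al. (2017), at the same level $\eta$ as in their theorem. Thus $\mathrm{HD}$ is the largest $t\le T$ for which some user $j$ and some choices $x_s\in C_s$ give $\lambda_{\min}(I+\sum_{s\le t:\,i_s=j}x_sx_s^\top)\le\eta$. Set
$$\kappa_t=\min\Big\{m(\bar x_t),\ \frac n{|N_{i_t}(\bar x_t)|}\Big\}.$$
All proofs are in the appendices.

**Theorem 1.** *With probability at least $1-6\delta$, CABLE satisfies the following.*

*(a) On arbitrary data,*
$$\sum_{t=1}^Tr_t=\tilde O\Bigg(\sqrt{nd\,\mathrm{HD}}+\sqrt{d\sum_{t}\kappa_t}\Bigg).$$

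*(b) With random users,*
$$\sum_{t=1}^Tr_t=\tilde O\Bigg(\min\Bigg\{\sqrt{ndT},\ \ \frac{nd}\gamma+\sqrt{d\sum_t\sum_{x\in C_t}m(x)},\ \ \frac{nd}{\gamma^2}+\sqrt{d\sum_t\kappa_t}\Bigg\}\Bigg).$$

Part (a) is the counterpart of (1), each bound being evaluated at its own algorithm's recommendations. It never exceeds $\tilde O(\sqrt{ndT})$, whereas (1) is vacuous when $\mathrm{HD}=T$. The cap in $\kappa_t$ can matter greatly: if one user disagrees with all the others, who agree among themselves, then $m(x)=2$ while $n/|N_i(x)|=n$.

For i.i.d. items independent of the users, part (b) and Jensen's inequality give expected regret $\tilde O\big(nd/\gamma+\sqrt{dcT\,\mathbb E[m(X)]}\big)$. This improves (2) and needs no condition on eigenvalues or tails.

The proof rests on four lemmas.

**Lemma 1.** *With probability at least $1-4\delta$, the following holds in every non-probe round. Two users ready for $x$ are linked on $x$ if and only if they agree on $x$. Moreover, $|f_\ell(j,x)-u_j^\top x|\le\mathrm{CB}_\ell(j,x)$ for all $\ell$, $j$ and $x\in C_t$, the item $x_t^*$ is never deleted, and $r_t\le8\cdot2^{-\ell_t}$.*

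For $t\in\Psi_\ell$, let $\widehat N_t$ consist of $i_t$ and, unless level $\ell$ is private, the users linked to $i_t$ on $\bar x_t$ in round $t$. Put $D=2\alpha^2d\ln(1+nT)$.

**Lemma 2.** *In every phase and at every level, $\sum_{t\in\Psi_\ell}|\widehat N_t|\le4^\ell nD$.*

Call a phase *complete* if, in each of its non-probe rounds, step 2 links exactly the agreeing pairs of users on every offered item. The next lemma is where estimation modulo $L$ is essential.

**Lemma 3.** *In a complete Phase 2 or 3, every level satisfies $\sum_{t\in\Psi_\ell}1/m(\bar x_t)=\tilde O(4^\ell d)$.*

**Lemma 4.** *With random users, each of the following holds with probability at least $1-\delta$.*

*(i) Let $K_t(x)$ be the set of users ready for $x$ in round $t$. With an empty maximum read as zero,*
$$\sum_{t\text{ in Phase 1}}\ \max_{x\in C_t:\,i_t\in K_t(x)}\frac n{|N_{i_t}(x)\cap K_t(x)|}\le2\sum_t\sum_{x\in C_t}m(x)+n\ln\frac1\delta .$$

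*(ii) In every non-probe round of Phase 2, all users are ready for all offered items.*

We next show that all three branches of Theorem 1(b) are needed. Let
$$\Phi=\min\Big\{\sqrt{ndT},\ \frac{nd}\gamma+\sqrt{cmdT},\ \frac{nd}{\gamma^2}+\sqrt{mdT}\Big\},\qquad\Lambda=\lceil\log_2n\rceil .$$

**Theorem 2.** *Suppose that $n,c\ge2$ and*
$$2\Lambda+1\le m\le n,\qquad d\ge8\Lambda,\qquad T\ge nd^2,\qquad\gamma\le\frac1{10\Lambda\max\{m,\sqrt d\}}.$$
*For every algorithm there is an instance with random users, gap $\gamma$, and $m(x)\le m$ for all offered items, on which the expected regret is $\Omega(\Phi/\Lambda^3)$. If the users may be chosen together with the item sets, the expected regret can be made $\Omega(\sqrt{ndT/\Lambda})$.*

The last claim shows that, on arbitrary data, having few clusters per item does not by itself help. Taking $\delta=1/T$ in Theorem 1(b) gives the following.

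**Corollary 1.** *Under the conditions of Theorem 2, the minimax expected regret with random users and at most $m$ clusters per item is $\tilde\Theta(\Phi)$, and CABLE attains it.*

For $cm\le n$ and $T_0=nd/\gamma^2$, the rate passes through five regimes.

| Horizon up to | $T_0$ | $T_0\frac n{cm}$ | $T_0\frac n{cm\gamma^2}$ | $T_0\frac n{m\gamma^2}$ | $\infty$ |
|---|---|---|---|---|---|
| Minimax regret | $\sqrt{ndT}$ | $nd/\gamma$ | $\sqrt{cmdT}$ | $nd/\gamma^2$ | $\sqrt{mdT}$ |

**Large neighborhoods.** Suppose that a number $B\le\min_t|N_{i_t}(x_t^*)|$ is known. Appendix B shows that the hardness term can then be removed on arbitrary data. The expected regret is $\tilde O\big(nd/\gamma+\sqrt{\min\{c,d\}\,dTn/B}\big)$, and its leading term is optimal up to logarithms.

## 5. Conclusions and Ongoing Research

We have sharpened the regret bound for context-dependent clustering and determined the minimax rate for random users over a wide range of parameters. Several questions remain. Theorem 2 does not cover constant $m$ or large $\gamma$. Its items are not independent within a round, so it does not settle the narrower i.i.d. class behind (2). The algorithm of Appendix B takes exponential time, and both algorithms need $\gamma$. We have not evaluated them experimentally.

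## A. Proofs

We begin with a standard counting argument.

**Lemma 5.** *Let $z_1,\dots,z_N$, with $N\le T$, have norm at most $b$ and span at most $p$ dimensions. Suppose that each has squared width larger than $\vartheta\in(0,1]$ with respect to its predecessors, for weight $R$ and subspace $\{0\}$. Then $N\le(2p/\vartheta)\ln(1+RTb^2)$.*

*Proof.* Each vector multiplies $\det(I+R\sum_sz_sz_s^\top)$ by one plus its squared width. Hence $(1+\vartheta)^N\le(1+RTb^2)^p$. Now use $\ln(1+\vartheta)\ge\vartheta/2$. $\square$

**Proof of Lemma 1.** Fix the data and the history before a phase. Let the phase continue to round $T$ without switching. The actual phase is a prefix of this run.

Order the sets as $P,\Psi_1,\dots,\Psi_S$. We claim that the rounds of each set, the items recommended in them, and all coefficient vectors $a$ computed from the set are determined by the payoffs in the preceding sets. For $P$, they depend on the data alone. For $\Psi_\ell$, the preceding sets determine which rounds reach level $\ell$, with which sets $A$, and which subspace the level uses in each round. The test at level $\ell$ uses only widths, which do not involve the payoffs in $\Psi_\ell$. This proves the claim.

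The sets are disjoint and different rounds have independent payoffs, so we may reveal the payoffs one set at a time. For each coefficient vector, Hoeffding's inequality then gives
$$\Big|\sum_sa_s(y_s-u_{i_s}^\top\bar x_s)\Big|\le(\alpha-1)\|a\|\tag{4}$$
except with probability $\delta/(ncT(S+1))$. A phase has at most $ncT(S+1)$ such vectors. Thus (4) holds throughout all phases with probability at least $1-3\delta$.

If the subspace in (3) is orthogonal to $U$, then
$$f(z)-U^\top z=\sum_sa_s(y_s-U^\top z_s)-U^\top\Big(z-v-\sum_sa_sz_s\Big).$$
Since $\|U\|^2=n=R$, this is at most $\alpha w(z)$ in absolute value. The same calculation applies to plain ridge regression, with $u_j$ in place of $U$. The rough estimates of Phases 1 and 2 use the subspace $\{0\}$, so for ready users they err by less than $\gamma/4$.

For Phase 3 we use Theorem 2 of Abbasi-Yadkori et al. (2011). With probability at least $1-\delta'$ and at all times, the plain ridge estimate $\hat u$ of a unit vector $u$, with regularized design matrix $M$, satisfies
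$$\|\hat u-u\|_M\le1+\sqrt{2\ln(1/\delta')+\ln\det M}.\tag{5}$$
Taking $\delta'=\delta/n$ for each user, all rough estimates of Phase 3 err by less than $\beta/\sqrt\eta=\gamma/4$.

Rough estimates of ready users therefore differ by less than $\gamma/2$ if the users agree, and by more than $\gamma/2$ otherwise. Hence the links are correct, $L\perp U$, and every $\mathrm{CB}_\ell$ is valid.

When a round passes level $\ell$, all estimates on $A$ are accurate to $2^{-\ell}$. So $x_t^*$ survives, and every survivor is within $4\cdot2^{-\ell}$ of optimal. Apply this with $\ell=\ell_t-1$, and use $r_t\le2$ if $\ell_t=1$. $\square$

**Proof of Lemma 2.** Fix $j$ and consider the rounds $t\in\Psi_\ell$ with $j\in\widehat N_t$. From such a round onward, $z_t-e_j\otimes\bar x_t$ lies in the subspace used by level $\ell$. Restrict $a$ in (3) to these rounds. This shows that the width of $z_t$ is at most the width of $\bar x_t\in\mathbb R^d$ with respect to the earlier such $\bar x_s$, for weight $n$ and subspace $\{0\}$.

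The width of $z_t$ exceeds $2^{-\ell}/\alpha$. By Lemma 5 there are at most $4^\ell D$ such rounds. Sum over $j$. $\square$

**Proof of Lemma 3.** Fix $\mu\ge1$ and let $\Psi=\{t\in\Psi_\ell:m(\bar x_t)\le\mu\}$. We show that $|\Psi|=\tilde O(4^\ell\mu d)$. The lemma follows by grouping the rounds according to $m(\bar x_t)\in(\mu/2,\mu]$, for $\mu=1,2,4,\dots$

*A dictionary of items.* Let $R'=16\alpha^2T^2n$. Scan $\Psi$ in time order and build a list $v_1,v_2,\dots$ Append $\bar x_t$ if its width with respect to the current list, for weight $R'$ and subspace $\{0\}$, exceeds one. By Lemma 5 the list has at most $J=2d\ln(1+R'T)$ entries. Whether or not $\bar x_t$ is appended, we can write
$$\bar x_t=\sum_kb_{t,k}v_k+h_t,\qquad\|b_t\|\le1,\quad\|h_t\|\le1/\sqrt{R'},$$
using only entries appended by round $t$.

*Low-dimensional substitutes.* Let $\pi_k(i)$ be the smallest member of $N_i(v_k)$, and define
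$$\psi_t=\sum_kb_{t,k}\,e_{\pi_k(i_t)}\otimes v_k .$$
Each $\pi_k$ takes at most $\mu$ values, so the $\psi_t$ span at most $\mu J$ dimensions. Also $\|\psi_t\|\le\|b_t\|_1\le\sqrt T$. By completeness, the vector
$$z_t-\psi_t-e_{i_t}\otimes h_t=\sum_kb_{t,k}\,(e_{i_t}-e_{\pi_k(i_t)})\otimes v_k$$
belongs to $L$ from step 2 of round $t$ onward.

*Comparing widths.* Let $\tilde w_t$ be the width of $\psi_t$ with respect to the earlier $\psi_s$, for weight $n$ and subspace $\{0\}$. Let $a$ attain it, so that $\|a\|_1\le\sqrt T\,\tilde w_t$. Using the same $a$ for $z_t$ in (3), the triangle inequality gives
$$\frac{2^{-\ell}}\alpha<w(z_t)\le\tilde w_t+\sqrt{\frac n{R'}}\,(1+\|a\|_1)\le2\tilde w_t+\frac1{4\alpha T}.$$
Since $2^{-\ell}\ge1/(2T)$, we get $\tilde w_t>2^{-\ell}/(4\alpha)$. Lemma 5 now yields $|\Psi|\le32\cdot4^\ell\alpha^2\mu J\ln(1+nT^2)$. $\square$

**Proof of Lemma 4.** (i) Let $X_t\in[0,1]$ be the $t$-th summand divided by $n$, and zero outside Phase 1. The phase and the sets $K_t(x)$ are determined before $i_t$ is drawn. Each cluster contributes at most one to $\sum_{i\in K_t(x)}1/|N_i(x)\cap K_t(x)|$. Hence the conditional mean satisfies $\mathbb E_tX_t\le\frac1n\sum_{x\in C_t}m(x)$.

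Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{s\le t}(X_s-2\mathbb E_sX_s)$ is a supermartingale. Markov's inequality gives the claim.

(ii) Condition on the history before Phase 2, and continue the phase to round $T$. The probes and their items are now fixed, and their users are i.i.d. uniform. Fix a round and a user $j$. Let $\Sigma$ be the sum of $\bar x_s\bar x_s^\top$ over the earlier probes, and $\Sigma_j$ the part with $i_s=j$. Put $W=\omega I+\Sigma/n$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norm at most $1/\omega$ and their expectations sum to $I$, then their sum is $\succeq I/2$ except with probability $de^{-\omega/8}$.

Apply it to the matrices $\mathbf 1\{i_s=j\}W^{-1/2}\bar x_s\bar x_s^\top W^{-1/2}$ together with $\omega$ copies of $W^{-1}$. After a union bound over rounds and users, $\omega I+\Sigma_j\succeq W/2$ holds throughout with probability at least $1-\delta$. Then
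$$I+\Sigma_j\succeq\frac W{2\omega}\succeq\frac V{2\omega n}.$$
In a non-probe round, every $x\in C_t$ therefore has $\alpha^2x^\top(I+\Sigma_j)^{-1}x\le2\omega n\alpha^2\theta<\gamma^2/16$. $\square$

**Proof of Theorem 1.** Work on the event of Lemma 1 and, for (b), those of Lemma 4. Let $Z_p$ be the final value of $Z$ in Phase $p$, and zero if that phase does not occur. Lemma 5 gives $|P|\le Q$, and probes occur only if $Z_1\ge Q$. Each probe costs at most $2$, so
$$\sum_tr_t\le10Z_1+8Z_2+8Z_3.\tag{6}$$
Rounds with $\ell_t=S+1$ contribute at most one to each $Z_p$. For any set $G\subseteq\bigcup_\ell\Psi_\ell$ within one phase, Lemma 2 and Cauchy–Schwarz give
$$\sum_{t\in G}2^{-\ell_t}\le\sqrt{SD\sum_{t\in G}\frac n{|\widehat N_t|}}.\tag{7}$$
In a complete Phase 2 or 3 we have $\widehat N_t=N_{i_t}(\bar x_t)$, and so $1/\kappa_t\le1/m(\bar x_t)+|\widehat N_t|/n$. Lemmas 2 and 3 show that $\sum_\ell\sum_{t\in\Psi_\ell}4^{-\ell}/\kappa_t=\tilde O(d)$. By Cauchy–Schwarz, such a phase has
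$$Z_p=\tilde O\Big(\sqrt{d\textstyle\sum_t\kappa_t}\Big).\tag{8}$$

(a) By the definition of hardness, Phases 1 and 2 together last at most $\mathrm{HD}+1$ rounds. Thus (7) gives $Z_1+Z_2=\tilde O(\sqrt{nd\,\mathrm{HD}})$. Phase 3 is complete by Lemma 1, so (8) bounds $Z_3$. Insert these bounds into (6).

(b) The first bound follows from (a), since $\mathrm{HD}\le T$ and $\kappa_t\le n$. By Lemma 4(ii), Phase 2 is also complete, so (8) bounds both $Z_2$ and $Z_3$. As $Z_1\le Q+1$, the third bound follows.

For the second, note that $\kappa_t\le\sum_{x\in C_t}m(x)$, so only $Z_1$ remains. By Lemma 2, the private levels contribute at most $\sum_{\ell\le\ell^*}2^\ell nD\le16nD/\gamma$. A round stored at a higher level has passed level $\ell^*$. Hence $i_t$ is ready for $\bar x_t$, and $\widehat N_t=N_{i_t}(\bar x_t)\cap K_t(\bar x_t)$. By (7) and Lemma 4(i), these rounds contribute
$$\tilde O\Big(\sqrt{d\textstyle\sum_t\sum_{x\in C_t}m(x)}+\sqrt{nd}\Big).\qquad\square$$

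**Remark 1.** Suppose that the data are adaptive, or that the noise is only conditionally centered. For each level $\ell$ and user $j$, keep a plain ridge regression on the rounds $s\in\Psi_\ell$ with $j\in\widehat N_s$. Evaluate $x$ with the narrowest of these among $i_t$ and, at non-private levels, the users linked to $i_t$ on $x$. Replace $\alpha$ by $1+\sqrt{2\ln(n(S+1)/\delta)+d\ln(1+T)}$.

As long as the links are correct, every sample in user $j$'s regression has conditional mean $u_j^\top\bar x_s$. So (5) and induction on $t$ give Lemma 1. Every $j\in\widehat N_t$ has width above $2^{-\ell}/\alpha$, so Lemma 2 also holds. Then (6) and (7) give regret
$$\tilde O\Big(d\sqrt{n\,\mathrm{HD}}+d\sqrt{\textstyle\sum_tn/|N_{i_t}(\bar x_t)|}\Big).$$
The square-root dependence on hardness therefore does not require independence.

We now turn to the lower bound. Users are divided into *types*, and all items except a reference item $x_0$ are divided into *blocks*. A *cell* $p$ is a type–block pair, and carries an independent uniform sign $\sigma_p$. The pairs $(i_t,C_t)$ are i.i.d. and independent of the signs. Each $C_t$ consists of $x_0$ and items from one block, so each round belongs to one cell.

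Payoffs are $\pm1$, with means in $[-\frac12,\frac12]$. Two such laws with means $\mu,\mu'$ have KL divergence at most $\frac43(\mu-\mu')^2$.

**Lemma 6.** *Suppose that, in a round of cell $p$, the means depend on the signs only through $\sigma_p$, and the mean $\mu_0$ of $x_0$ does not depend on them. Suppose that every other offered item is of one of two kinds:*

- *Decisive (at most one per round): its mean is $\mu_0+\sigma_p\epsilon$.*
- *Inferior: for some $\Delta>0$, its mean is at most $\mu_0-\Delta$ under both signs, and its two payoff laws have divergence at most $\rho\Delta$.*

*Suppose finally that, for each $p$, a round belongs to $p$ and offers a decisive item with probability at least $1/(T\epsilon^2)$. Then every algorithm has expected regret $\Omega(\min\{1/\epsilon,1/\rho\})$ in each cell.*

*Proof.* Fix $p$, the data and the other signs. Let $H$ be the number of rounds of $p$ with a decisive item, truncated at $\lceil\epsilon^{-2}\rceil$. Let $\mathcal R_\pm$ be the expected regret in cell $p$ when $\sigma_p=\pm1$.

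Suppose that $\rho\mathcal R_+\le1$. By the chain rule, the divergence from $\mathbb P_+$ to $\mathbb P_-$, on the history through the $H$-th decisive round, is at most $\frac{16}3\epsilon^2H+\rho\mathcal R_+<12$. In each of these $H$ rounds, the Bretagnolle–Huber inequality gives
$$\mathbb P_+(\text{decisive item not played})+\mathbb P_-(\text{decisive item played})\ge e^{-12}/2.$$
Either error costs at least $\epsilon$. In all cases, therefore, $\mathcal R_++\mathcal R_-\ge\min\{1/\rho,\ e^{-12}\epsilon H/2\}$.

A binomial variable reaches the integer part of its mean with probability at least $1/2$. Hence $H\ge\epsilon^{-2}/2$ with probability at least $1/2$. $\square$

**Proof of Theorem 2.** We use three families of instances. In each, users are uniform and the block is drawn uniformly and independently of the user. The vectors use at most $d-1$ coordinates, and the last coordinate pads each $u_i$ to unit norm. By averaging, each lower bound holds for some fixed signs and item sets.

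*First family.* Take $K=\lfloor d/2\rfloor$ blocks. Let $x_0=e_0/\sqrt2$, and let block $k$ consist of the item $(e_0+e_k)/\sqrt2$. Every user is a type, with
$$u_i=\sqrt2\,\epsilon\sum_k\sigma_{i,k}e_k,\qquad\epsilon=\max\{\gamma,\sqrt{nK/T}\}.$$
The hypotheses give $\epsilon^2\le1/(4K)$, so the norms and means are admissible. Every item has at most two clusters, at distance $2\epsilon\ge\gamma$. Lemma 6, with $nK$ cells and $\rho=0$, gives regret
$$\Omega\big(\min\{\sqrt{ndT},\ nd/\gamma\}\big).\tag{9}$$

*Second family.* Keep the same items. Take $m$ types $g=1,\dots,m$, each with at least $n/(2m)$ users, and set
$$u_g=\sqrt2\Big(3\gamma g\,e_0+\epsilon\sum_k\sigma_{g,k}e_k\Big),\qquad\epsilon=\sqrt{2mK/T}.$$
If $\epsilon\le\gamma$, distinct types differ by at least $\gamma$ on every item. The norms and means are admissible because $\gamma m\le1/10$ and $\gamma\sqrt d\le1/10$. Lemma 6 gives
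$$\Omega\big(\sqrt{mdT}\big).\tag{10}$$
If $\epsilon>\gamma$, then $\sqrt{mKT}<\sqrt2\,nK/\gamma$, and (10) follows from (9).

*Third family.* Put
$$G=\Big\lfloor\frac m{2\Lambda+1}\Big\rfloor,\quad r=\Big\lfloor\log_2\frac nG\Big\rfloor,\quad K=\Big\lfloor\frac d{8\Lambda}\Big\rfloor,\quad a=\frac1{4\Lambda},\quad b=5\Lambda\gamma,$$
so that $1\le r\le\Lambda$ and $bG\le a$. The types are the pairs $(g,z)$ with $1\le g\le G$ and *code* $z\in\{-1,1\}^r$. Their number lies in $(n/2,n]$, and we give each at least one user. Define
$$\xi(z)=\frac{(1,\ z/\sqrt r)}{\sqrt2},\qquad\zeta(z)=\frac{(r,\ -\sqrt r\,z)}{\sqrt2}.$$
Then $\|\xi(z)\|=1$, $\|\zeta(z)\|=r$, and $\zeta(z)^\top\xi(z')$ is the Hamming distance $h(z,z')$. For $\epsilon\le\gamma$ and blocks $k\le K$, let
$$x_0=\frac{(1,0,0)}{\sqrt3},\qquad x_{z',k}=\frac{(1,\ \xi(z'),\ e_k\otimes\xi(z'))}{\sqrt3},$$
$$u_{g,z}=\sqrt3\,\Big(bg,\ -a\zeta(z),\ \sum_k\sigma_{g,z,k}\,e_k\otimes\big(\gamma\zeta(z)+\sqrt2\,\epsilon\,e_1\big)\Big).$$
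These vectors use $1+(K+1)(r+1)\le d-1$ coordinates, and $\|u_{g,z}\|^2\le3\big(\frac1{16}+\frac1{16}+9K\Lambda^2\gamma^2\big)<1$. With $h=h(z,z')$, the means are
$$u_{g,z}^\top x_0=bg,\qquad u_{g,z}^\top x_{z',k}=bg-ah+\sigma_{g,z,k}(\gamma h+\epsilon).$$
The signed term has size at most $2\Lambda\gamma$, and all means lie in $[-\frac12,\frac12]$.

We check the clusters of $x_{z',k}$. Since $a\ge bG$, the numbers $bg-ah$ for distinct pairs $(g,h)$ are at least $b$ apart. The corresponding means are therefore at least $b-4\Lambda\gamma\ge\gamma$ apart. A pair with $h\ge1$ gives at most two means, which are $2(\gamma h+\epsilon)\ge\gamma$ apart. A pair with $h=0$ contains a single type and gives one mean. Thus the gap holds however small $\epsilon$ is, and there are at most $G(2r+1)\le m$ clusters. The item $x_0$ has $G$ clusters, at distance at least $b$.

Let $C_t$ contain $x_0$ and the items of the drawn block for a uniformly random set of $\min\{c-1,2^r\}$ codes. The item with $h=0$ is decisive. An item with $h\ge1$ is inferior with $\Delta=ah/2$, because $\gamma\le a/4$. Its divergence is at most $\frac43(4\gamma h)^2\le\rho\Delta$, for $\rho=171\Lambda^2\gamma^2$.

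Let $n'=\min\{n,(c-1)G\}$. A round is decisive for a given cell with probability at least $n'/(n^2K)$, so we take $\epsilon=n\sqrt{K/(n'T)}$. There are at least $nK/2$ cells. If $\epsilon\le\gamma$, Lemma 6 gives regret $\Omega(\min\{\sqrt{n'KT},\ nK/(\Lambda\gamma)^2\})$. If $\epsilon>\gamma$, then $\sqrt{n'KT}<nK/\gamma$, and (9) gives the same bound. Since $K\ge d/(16\Lambda)$ and $(c-1)G\ge cm/(12\Lambda)$, the regret is
$$\Omega\big(\Lambda^{-3}\min\{\sqrt{ndT},\ \sqrt{cmdT},\ nd/\gamma^2\}\big).\tag{11}$$

*Combining the families.* If the minimum in (9) or (11) is $\sqrt{ndT}$, the first claim follows at once. Otherwise, the three rates without the factor $\Lambda^{-3}$ sum to
$$nd/\gamma+\sqrt{mdT}+\min\{\sqrt{cmdT},\ nd/\gamma^2\}\ge\Phi,$$
and one of them is at least $\Phi/3$.

For the second claim, use the third family but offer a user with code $z$ only $\{x_0,x_{z,k}\}$. Now $\rho=0$, and we take $\epsilon=\sqrt{nK/T}$. The regret is $\Omega(\sqrt{nKT})$, by Lemma 6 if $\epsilon\le\gamma$ and by (9) otherwise. $\square$

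## B. Removing the Hardness Term for Large Neighborhoods

The result below assumes nothing about how users and items are paired. The neighbors of $i_t$ need never be served.

**Theorem 3.** *There is an algorithm which, given $B\ge1$, has expected regret*
$$\tilde O\Big(\frac{nd}\gamma+\sqrt{\min\{c,d\}\,d\,\frac nB\,T}\Big)$$
*on all data with $|N_{i_t}(x_t^*)|\ge B$ for every $t$.*

*Proof.* If $\ell^*>S$, then $1/\gamma\ge T/4$ and there is nothing to prove. Otherwise, run only the private levels of Phase 1, with $\delta=1/T$ and no switching. As in Theorem 1(b), they cost $\tilde O(nd/\gamma)$.

Call a round *free* if it passes level $\ell^*$. Let $A_t$ be its surviving items and $f_t$ their estimates at that level. The free rounds, the $A_t$ and the $f_t$ are determined by the payoffs of the other rounds, on which we condition. By the proof of Lemma 1, except with probability $O(1/T)$, every $A_t$ contains $x_t^*$ and every $f_t$ errs by less than $\gamma/4$ on $A_t$.

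*Experts.* Let $\varrho=\min\{\gamma/4,1/T\}$ and $\tau=\lceil(n/B)\ln(2T)\rceil$. An expert is a $\tau$-tuple of points from a $\varrho$-net of the unit ball. The number $E$ of experts satisfies $\ln E\le\tau d\ln(3/\varrho)$.

An expert considers all pairs $(v,x)$ with $v$ in its tuple, $x\in A_t$, and $|v^\top x-f_t(x)|\le\gamma/2$. It recommends the item of a pair maximizing $v^\top x$, or the first item of $A_t$ if there is no such pair.

A random $\tau$-tuple of users misses some $N_{i_t}(x_t^*)$ with probability at most $T(1-B/n)^\tau\le1/2$. So some tuple meets all these sets. Round its vectors $u_j$ to net points $v_j$. By the gap assumption, the resulting expert considers $(v_j,x)$ exactly when $j\in N_{i_t}(x)$. Every considered pair thus predicts the mean of its item to within $\varrho$, and $x_t^*$ occurs in one of them. This expert has total regret at most $2\varrho T\le2$.

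*Aggregation.* On the free rounds we use exponential weights with design-based exploration, following Auer et al. (2002) and Bubeck et al. (2012). Let $k=\min\{c,d\}$ and $\chi=\sqrt{\ln E/(kT)}$. We may assume $\chi k\le1/2$, since otherwise the trivial bound $2T$ suffices.

Write $\Sigma(p)=\mathbb E_{x\sim p}[xx^\top]$. By Kiefer and Wolfowitz (1960), some distribution $\pi_t$ on $A_t$, with support spanning $A_t$, has $x^\top\Sigma(\pi_t)^+x\le k$ for all $x\in A_t$. Let $q_t$ be the law of the item recommended by an expert drawn in proportion to the current weights. Draw $\bar x_t$ from $p_t=(1-\chi k)q_t+\chi k\pi_t$. Multiply the weight of each expert recommending $x$ by $e^{\chi\hat g_t(x)}$, where
$$\hat g_t(x)=y_t\,x^\top\Sigma(p_t)^+\bar x_t .$$

This estimate is unbiased for $u_{i_t}^\top x$, and $|\chi\hat g_t(x)|\le1$. Moreover,
$$\mathbb E_t\sum_xq_t(x)\hat g_t(x)^2\le\operatorname{tr}\big(\Sigma(q_t)\Sigma(p_t)^+\big)\le2k.$$
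Apply $e^s\le1+s+s^2$ to the total weight, starting from equal weights. The expected regret of the $q_t$ against any expert is at most $(\ln E)/\chi+2\chi kT$. Mixing in $\pi_t$ adds at most $2\chi kT$. The total is $5\sqrt{kT\ln E}$. $\square$

**Optimality of the leading term.** Let $c\ge2$, $d\ge16$ and $G\ge1$. Let $k=2^r$ be the largest power of two not exceeding $\min\{c,d/2\}$. Put $K=\lfloor(d/2-2)/(r+1)\rfloor$ and $b=2\gamma(K+r+1)$. The items are $x_{z,q}=(1,\ e_z,\ e_q\otimes\xi(z))/\sqrt3$, for $z\in\{-1,1\}^r$ and $q\le K$.

For each $g\le G$ and $q\le K$, create an *active* user with an independent uniform hidden code $z_{g,q}$. For each $g$, also create $K$ identical *dormant* users. Their means on $x_{z,q'}$ are, respectively,
$$bg+\epsilon\mathbf 1\{z=z_{g,q}\}+2\gamma q\,\mathbf 1\{q'\ne q\}\qquad\text{and}\qquad bg+\epsilon-2\gamma\,h(z,z_{g,q'}).$$
Both are linear in the item, with admissible norms when $\gamma$ is small enough and $\epsilon\le\gamma$. Every mean is a multiple of $2\gamma$ plus $0$ or $\epsilon$. On any item, users sharing the multiple have equal means, so the gap holds.

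Serve each active user $(g,q)$ for $H=T/(GK)$ rounds with the $k$ items $x_{z,q}$, and never serve the dormant users. Then $n=2GK$, and we may take $B=K$. Let the payoff be $bg-\frac12$ plus a Bernoulli variable.

This gives $GK$ independent $k$-armed problems, in each of which one random arm has Bernoulli mean $\frac12+\epsilon$ and the others have mean $\frac12$. For $H\ge k$ and $\epsilon=\frac14\sqrt{k/H}$, each forces regret $\Omega(\sqrt{kH})$ (Auer et al., 2002, proof of Theorem 5.1). For all large multiples $T$ of $GK$, the total is
$$\Omega\big(\sqrt{kGKT}\big)=\Omega\Big(\sqrt{\min\{c,d\}\,\frac d{\log d}\,\frac nB\,T}\Big),$$
which matches the leading term of Theorem 3 up to logarithms.
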